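# The Price of Missing Contexts in Online Equilibrium Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who buys a commodity at posted prices from suppliers with unknown, time-varying costs cannot, in general, match the market equilibrium on unmet demand, production cost and payments at once. Jalota, Sun and Azizan proved this, and then gave the operator contexts that reflect how the costs change. We ask what it costs to do without contexts. When surplus can be stored, we show that the whole loss can be confined to a constant factor in payments, with the other two metrics bounded uniformly in time, even if costs and demands are adversarial. We characterize the optimal factor for every class of costs and give one algorithm that attains it on all classes simultaneously. For polynomial costs of every degree we compute the factor exactly. For deterministic policies it equals the price of anarchy of selfish routing, which is $4/3$ for quadratic costs. Randomized prices lower it to $1.177\ldots$ for quadratic costs and asymptotically halve it as the degree grows.

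## 1 Introduction

The price that clears an electricity market moves with fuel prices, outages and weather. An operator who posts a price before seeing the suppliers' costs will buy too much in some periods and too little in others.

Jalota, Sun and Azizan [11] measure the damage by three metrics: unmet demand, cost regret and payment regret. The benchmark in each period is that period's equilibrium. They show that no policy makes all three metrics sublinear, even if costs are i.i.d. from a known distribution and demand need only be met in aggregate [11, Proposition 5]. Their positive result for changing costs assumes that the operator sees a context that determines the current costs, and has a regression oracle for the supply curves.

This leaves the size of the loss unknown. An operator without contexts might be only slightly worse off than the equilibrium, or might have no useful guarantee at all. We therefore ask:

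> *If the operator has no contexts, and must still meet demand in aggregate with sublinear cost regret, by what factor must it overpay?*

### 1.1 Contributions

We first study deterministic pricing (Section 4). Price adjustment with a constant step keeps the shortfall bounded and the cost regret nonpositive on every sequence of costs and demands. Its payments are governed by the price of anarchy of a routing game. For polynomial costs, no deterministic policy achieves a smaller factor.

We then allow randomization (Section 5). To each class $\mathcal F$ of costs we attach a threshold $\rho^*(\mathcal F)$. For any payment factor below it, some metric is linear even on i.i.d. inputs. For any factor above it, all three metrics are $O(1)$ against an adaptive adversary, under an algorithm that does not know $\mathcal F$. The threshold is $1$ when shocks only rescale supply. Its worst case over $\mu$-strongly convex, $\ell$-smooth costs is $\Theta(\sqrt{\ell/\mu})$.

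Finally, we compute the worst-case threshold when marginal costs are polynomials of degree at most $k$ with nonnegative coefficients (Section 6). It is the root $\rho_k\in(1,k+1)$ of

$$\rho\left(\frac1{k+1}+\ln\frac{k\rho}{(k+1)(\rho-1)}\right)=(k+1)^{1/k}.\tag{1}$$

The resulting factors do not depend on the number of suppliers.

| Costs | Deterministic factor $\alpha_k$ | Randomized factor $\rho_k$ |
|---|---|---|
| Quadratic ($k=1$) | $4/3$ | $\approx1.178$ |
| Cubic ($k=2$) | $\approx1.626$ | $\approx1.346$ |
| Quartic ($k=3$) | $\approx1.896$ | $\approx1.504$ |
| $k\to\infty$ | $\sim k/\ln k$ | $\sim k/(2\ln k)$ |

The lower bounds in this table hold even for an operator who ignores cost regret. In the worst case, controlling production cost therefore adds nothing to the payment factor.

## 2 Literature Review

The model, the three metrics and the aggregate form of unmet demand are from [11]. We know of no earlier guarantee against their benchmark for adversarial costs without contexts.

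The constants $\alpha_k$ are those of Roughgarden and Tardos [15] and Roughgarden [14] for selfish routing, and inequality (2) below is the one used by Correa, Schulz and Stier-Moses [10]. Our deterministic algorithm is ordinary dual descent [1], which is Algorithm 5 of [11]. What Section 4 adds is the connection between the two, and a lower bound for all deterministic policies.

The agreement of the i.i.d. and adversarial thresholds reflects Blackwell's approachability principle [6]. Adapting to an unknown set of opponent actions is the subject of [5, 12]. Our multiplier updates are Neely's virtual queues [13], and recovery phases appear in [8]. For adversarial bandits with long-term constraints, Bernasconi, Castiglioni and Celli [4] obtain the optimal ratio $1+1/s$ against the best fixed action, where $s>0$ is a strict feasibility margin. That result does not apply here, for three reasons. Our benchmark changes every period, our cost constraint is never observed, and the margin is not positive: in a fixed market, no price lottery meets demand at less than the equilibrium cost.

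Closest to Section 6 is the work of Bergemann, Heumann and Morris [2]. They find optimal surplus ratios for a buyer with a concave utility who offers a nonlinear tariff to one seller with unknown costs. We have an inelastic demand, a single unit price, and a second constraint on production cost. The gain from price lotteries is a form of ironing [7], and equalizing lotteries with hyperbolic densities are familiar from robust pricing [3]. We have not found the constants $\rho_k$ elsewhere.

## 3 Model

We describe a single period in Section 3.1 and the online problem in Section 3.2.

### 3.1 Market Model

A *market* is a tuple $c=(c_1,\dots,c_n)$ of cost functions. Each $c_i$ is increasing, continuously differentiable and $\mu$-strongly convex, with $c_i(0)=0$. Its derivative is $\ell$-Lipschitz on $\{y:c_i'(y)\le1\}$.

At a price $p\ge0$, supplier $i$ produces $x_i(p)=\arg\max_{y\ge0}\{py-c_i(y)\}$. Total supply is $x(p)=\sum_ix_i(p)$. The demand $d$ lies in $[\underline d,\bar d]$ with $\underline d>0$, and the equilibrium price $p^*=p^*(c,d)$ solves $x(p^*)=d$. As in [11], units are chosen so that $p^*\le1$. The operator may post any nonnegative price.

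Put $L=n/\mu$, and define the excess supply and the excess cost by

$$e(p)=x(p)-d,\qquad \Delta(p)=\sum_i\big[c_i(x_i(p))-c_i(x_i(p^*))\big].$$

We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The following facts are proved in Appendix A.

**Lemma 1 (Supply and Cost).**

(a) The supply $x$ is nondecreasing and $L$-Lipschitz, with $x(0)=0$. In particular $p^*\ge d/L$.

(b) $c_i(x_i(p))=px_i(p)-\int_0^px_i$, and $\Delta(p)=pe(p)-\int_{p^*}^pe\le pe(p)-e(p)^2/(2L)$.

(c) If $p\le1$, then $p-p^*\le\ell\,e(p)_+$.

(d) For fixed $c$ and $p$, the quantity $\Delta(p)$ is $1$-Lipschitz in $d$.

A market has *degree $k$*, for an integer $k\ge1$, if every $c_i'$ is a polynomial of degree at most $k$ with nonnegative coefficients. Throughout, $Q=(k+1)^{1/k}$.

### 3.2 Performance Metrics

Fix a class $\mathcal F$ of markets. In period $t$, an adversary who knows the policy and the past chooses $c_t\in\mathcal F$ and $d_t$. The operator sees $d_t$, posts a possibly random price $p_t$, and observes only the total production $x_t=x_t(p_t)$. Let $e_t=x_t-d_t$. For a factor $\rho\ge1$, the metrics are

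$$\hat U_T=\Big(-\sum_{t\le T}e_t\Big)_+,\qquad C_T=\sum_{t\le T}\Delta_t(p_t),\qquad P_T^\rho=\sum_{t\le T}\big(p_tx_t-\rho\,p_t^*d_t\big).$$

At $\rho=1$ these are the metrics of [11, Proposition 5]. We call $\rho$ *attainable* on $\mathcal F$ if some policy, which may know $T$, keeps all three expectations at most $o(T)$, uniformly over adversaries.

Our upper bounds control a stronger quantity than $\hat U_T$. Let $S_T$ be the largest net shortfall $(-\sum_{t\in I}e_t)_+$ over all intervals $I\subseteq[T]$. If $S_T\le S$, then an initially full store of capacity $S$ meets demand in every single period.

Some such carry-over is necessary. Suppose two markets with different equilibrium prices are equally likely in each period. Sublinear unmet demand without carry-over forces almost all prices to be near or above the higher one, and this makes the cost regret linear.

## 4 Deterministic Pricing

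As a warm-up, we analyze the classical rule that raises the price after a shortage and lowers it after a surplus. We then show that its factor is optimal among deterministic policies for polynomial costs.

### 4.1 Algorithm with Bounded Shortfall and No Cost Regret

> **Algorithm 1 (Constant-Step Price Adjustment).** Given $\varepsilon\in(0,1]$, set $\eta=\varepsilon/L$ and $p_1=0$. After period $t$, set $p_{t+1}=p_t-\eta e_t$.

A slowly moving price equalizes marginal costs across nearby periods, just as selfish traffic equalizes delays across parallel roads. Under this analogy the total payment is the total delay. Accordingly, let $\alpha(\mathcal F)$ be the smallest $\alpha\ge1$ such that

$$(p-p^*)\,d\le\Big(1-\frac1\alpha\Big)\,p\,x(p)\quad\text{for all }c\in\mathcal F,\ d\in[\underline d,\bar d],\ p\in[0,1].\tag{2}$$

**Lemma 2 (Routing Bounds).** Every class satisfies $\alpha(\mathcal F)\le1+\frac12\sqrt{\ell/\mu}$. A class of degree-$k$ markets satisfies

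$$\alpha(\mathcal F)\le\alpha_k:=\Big(1-\frac{k}{(k+1)Q}\Big)^{-1}.$$

The proof is in Appendix A.

**Theorem 1.** On every sequence of markets in $\mathcal F$ and demands, Algorithm 1 satisfies $S_T\le L/\varepsilon$, $C_T\le0$, and

$$\Big(\frac1{\alpha(\mathcal F)}-\frac\varepsilon2\Big)\sum_tp_tx_t\le\Big(1+\frac\varepsilon2\Big)\sum_tp_t^*d_t.$$

In particular, every $\rho>\alpha(\mathcal F)$ is attainable by a deterministic policy.

*Proof.* Since $\eta L\le1$, the price $p_{t+1}$ lies between $p_t$ and $p_t^*$. All prices therefore lie in $[0,1]$, and summing the update over an interval gives $S_T\le1/\eta$.

Squaring the update and summing gives $\sum_tp_te_t\le\frac\eta2\sum_te_t^2$. Together with Lemma 1(b), this yields $C_T\le0$.

Inequality (2) says that $p_tx_t/\alpha(\mathcal F)\le p_t^*d_t+p_te_t$. Sum over $t$, and use $e_t^2\le x_t^2+d_t^2\le L(p_tx_t+p_t^*d_t)$ from Lemma 1(a). ∎

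**Remark 1.** Figure 5 of [11] plots a small positive cost regret for this update, which Theorem 1 excludes. For the instance described in their text, the formulas in their Appendix C.2 give $-1/288$ per period at the balancing price $7/18$.

### 4.2 Impossibility of a Smaller Deterministic Factor

Our lower bounds for degree $k$ use one supplier, demand $d=1$, and the marginal costs

$$m_\beta(y)=\beta+(1-\beta)(y/Q)^k+\zeta y,\qquad\beta\in[0,1],\tag{3}$$

where $\zeta\in(0,1]$ is small. The equilibrium price is

$$p_\beta^*=1-\frac k{k+1}(1-\beta)+\zeta\ \ge\ \frac1{k+1}.$$

For $\beta<1$, the supply is at most

$$x_\beta(p)=Q\left(\frac{(p-\beta)_+}{1-\beta}\right)^{1/k}.$$

Halving all prices and costs puts these markets in the normalization of Section 3.1, with $\mu=\zeta/2$ and $\ell=k+1$. This changes no ratio, so we work with (3) directly.

**Proposition 1.** For every $\rho\in[1,\alpha_k)$ there is a class of two degree-$k$ markets on which every deterministic policy can be forced to have $P_T^\rho+\alpha_k\hat U_T=\Omega(T)$.

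*Proof.* Write $\alpha=\alpha_k$. Then $\alpha\le k+1$ and $(\alpha-1)Q=\alpha k/(k+1)$. The adversary can predict $p_t$. It chooses $\beta=1$ if $p_t\le1$, and $\beta=0$ otherwise. We claim that

$$p_tx_t-\alpha e_t=\alpha-(\alpha-p_t)x_t\ge\alpha(p_t^*-\zeta).$$

If $p_t\le1$, then $x_t=0$ and equality holds. Suppose $p_t>1$. The function $(\alpha-p)p^{1/k}$ decreases for $p\ge\alpha/(k+1)$, so $(\alpha-p_t)x_t\le(\alpha-1)Q$. The middle expression is then at least $\alpha/(k+1)=\alpha(p_t^*-\zeta)$.

Summing the claim gives $P_T^\rho+\alpha\hat U_T\ge T\big(\frac{\alpha-\rho}{k+1}-\alpha\zeta\big)$, which is linear for small $\zeta$. ∎

## 5 Randomized Pricing for General Cost Functions

We now determine the attainable factors for an arbitrary class. We define the threshold in Section 5.1, present an algorithm that reaches it in Section 5.2, and analyze the algorithm in Section 5.3.

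### 5.1 Impossibility below a Threshold

For multipliers $\lambda,\gamma\ge0$, consider the one-period Lagrangian

$$\Phi_{c,d}(p;\lambda,\gamma)=p\,x(p)+\gamma\Delta(p)-\lambda e(p).$$

By Lemma 1(b), its derivative is $x+((1+\gamma)p-\lambda)x'$ almost everywhere. It is therefore nondecreasing for $p\ge\lambda/(1+\gamma)$.

**Definition 1.** The threshold $\rho^*(\mathcal F)$ is the smallest $\rho\ge1$ such that

$$\min_{p\ge0}\ \mathbb E_{c\sim\mathcal D}\,\Phi_{c,d}(p;\lambda,\gamma)\le\rho\,\mathbb E_{c\sim\mathcal D}\big[p^*(c,d)\,d\big]\tag{4}$$

for every demand $d$, all $\lambda,\gamma\ge0$, and every distribution $\mathcal D$ on $\mathcal F$.

**Proposition 2.** No $\rho\in[1,\rho^*(\mathcal F))$ is attainable, even with a fixed demand and markets drawn i.i.d. from a known distribution.

*Proof.* Choose $d,\lambda,\gamma,\mathcal D$ that violate (4) by some $\chi>0$, and draw the markets from $\mathcal D$. Since $c_t$ is independent of $p_t$, we obtain $\mathbb E[P_T^\rho+\gamma C_T+\lambda\hat U_T]\ge\chi T$. ∎

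### 5.2 Algorithm with Bounded Regret above the Threshold

The algorithm keeps a value $v_t$ for stored output and a weight $\gamma_t$ on production cost. It learns a price lottery for each approximate value of $(v_t,\gamma_t,d_t)$. Two obstacles arise.

The first is that, without strict feasibility, the multipliers can grow without bound. When either becomes large, we post a deterministic price, as Algorithm 1 does. Such a price can overpay substantially only if supply exceeds demand substantially. In that case strong convexity certifies a cost saving, which we use to lower $\gamma_t$.

The second is that costs are never observed. However, Lemma 1(b) expresses the excess cost as an integral of the supply curve, so a single random price suffices to estimate it.

In this section, $O(\cdot)$ hides constants that depend only on $L,\ell,\underline d,\bar d$. Fix $\delta\in(0,\frac12]$ with $\delta^{11}\le1/(2L)$, and set

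$$\eta=\delta^{11},\qquad\bar v=1+\ell\bar d,\qquad h=\bar v/\lceil\delta^{-2}\rceil,\qquad\mathcal G=\{0,h,2h,\dots,\bar v\}.$$

Define the adjusted payment

$$A_t(p)=p\,x_t(p)-v_te_t(p)+\tfrac\eta2e_t(p)^2.$$

For $q\in\mathcal G$, define two vectors indexed by $p\in\mathcal G$:

$$A_t^q(p)=A_t(q)\mathbf 1\{p=q\},\qquad
B_t^q(p)=\begin{cases}-h\,e_t(q)_-&p<q,\\ (q-v_t)e_t(q)+\frac\eta2e_t(q)^2&p=q,\\ -h\,e_t(q)_+&p>q.\end{cases}$$

The operator can compute both after posting $q$. Let $B_t=\sum_{q\in\mathcal G}B_t^q$.

Partition $[0,\bar v]\times[0,1/\delta]\times[\underline d,\bar d]$ into $O(\delta^{-7})$ boxes with sides at most $\delta^2$. Each box runs its own copy of exponential weights on $\mathcal G$, with learning rate $\eta$ and uniform initial weights.

> **Algorithm 2 (Randomized Pricing without Contexts).** Set $v_1=\gamma_1=0$. In period $t$, perform step 1 or step 2, and then step 3.
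>
> 1. *Recovery.* If $v_t>\bar v$ or $\gamma_t>1/\delta$, post $p_t=\min(v_t,1)$ and set $b_t=-e_t^2/(4L)$.
> 2. *Learning.* Otherwise, let $w_t$ be the current distribution of the box containing $(v_t,\gamma_t,d_t)$.
>    - With probability $1-\delta^2$, post $p_t\sim w_t$ and set $\hat A_t=\hat B_t=0$.
>    - With probability $\delta^2$, post a uniformly random $q\in\mathcal G$ and set $(\hat A_t,\hat B_t)=\delta^{-2}|\mathcal G|\,(A_t^q,B_t^q)$.
>
>    Give the loss vector $\hat A_t+\gamma_t\hat B_t$ to that box. Set $b_t=\langle\nu_t,\hat B_t\rangle$, where $\nu_t=(1-\delta^2)w_t+\delta^2\,\mathrm{Unif}(\mathcal G)$ is the law of $p_t$.
> 3. *Update.* Set $v_{t+1}=(v_t-\eta e_t)_+$ and $\gamma_{t+1}=(\gamma_t+\eta b_t)_+$.

**Theorem 2.** For every class $\mathcal F$, every adaptive adversary on $\mathcal F$ and every $T$, Algorithm 2 satisfies

$$S_T=O(\delta^{-11})\ \text{surely},\qquad\mathbb E\,C_T\le O(\delta^{-12}),\qquad\mathbb E\,P_T^{\rho^*(\mathcal F)}\le O(\delta T+\delta^{-19}).$$

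Consequently:

(i) For every $\varepsilon>0$, one policy, which knows neither $\mathcal F$ nor $T$, keeps $S_T$, $\mathbb E\,C_T$ and $\mathbb E\,P_T^{\rho^*(\mathcal F)+\varepsilon}$ bounded above uniformly in $T$.

(ii) A factor $\rho\ge1$ is attainable on $\mathcal F$ if and only if $\rho\ge\rho^*(\mathcal F)$.

We record two consequences. The first identifies shocks for which contexts are not needed at all.

**Corollary 1 (Availability Shocks).** Suppose all supply curves in $\mathcal F$ are multiples $\theta x_0$ of one unknown curve $x_0$. Then $\rho^*(\mathcal F)=1$.

*Proof.* By Lemma 1(b), $\Phi_{c,d}(p)$ equals $\theta\big[((1+\gamma)p-\lambda)x_0(p)-\gamma\int_0^px_0\big]$ plus a term independent of $p$. One price therefore minimizes it for all $\theta$ at once. The minimum is at most $\Phi_{c,d}(p^*)=p^*d$. ∎

This covers the costs $x^2/8$ and $x^2/16$ of [11, Proposition 3]. It explains why that example does not extend to aggregate unmet demand.

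**Corollary 2 (Condition Number).** Every class satisfies $\rho^*(\mathcal F)\le1+\frac12\sqrt{\ell/\mu}$. If $4\mu\le\ell\le1$, then some class of two single-supplier markets with $d=1$ has $\rho^*(\mathcal F)\ge\frac14\sqrt{\ell/\mu}$.

The proof is in Appendix B.

### 5.3 Proof Details of Theorem 2

Let $\mathbb E_t$ denote expectation given the past and $(c_t,d_t)$. All posted prices lie in $[0,\bar v]$, so the entries of $A_t^q$ and $B_t^q$ are $O(1)$. Hence $|b_t|=O(\delta^{-4})$, and the loss vectors have entries $O(\delta^{-5})$. In a learning period, $\mathbb E_t\hat A_t=A_t$ and $\mathbb E_t\hat B_t=B_t$ on $\mathcal G$.

For $p\in\mathcal G$ we have $\int_{p^*}^pe=\int_0^pe_++\int_p^{\bar v}e_-$. Both integrands are monotone, and $B_t(p)$ subtracts their lower Riemann sums. Lemma 1(b) therefore gives

$$0\le B_t(p)-\Big[\Delta_t(p)-v_te_t(p)+\tfrac\eta2e_t(p)^2\Big]\le O(\delta^2).\tag{5}$$

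**Step 1: Multipliers and shortfall.** If $v_t>\bar v$, then $p_t=1$ and $e_t\ge0$, so $v_{t+1}\le v_t$. If $\gamma_t>1/\delta$, then $b_t\le0$, so $\gamma_{t+1}\le\gamma_t$. Thus $v_t=O(1)$ and $\gamma_t=O(1/\delta)$ at all times.

Since $v_{t+1}\ge v_t-\eta e_t$ and $\gamma_{t+1}\ge\gamma_t+\eta b_t$, it follows that

$$S_T=O(\delta^{-11}),\qquad\sum_tb_t\le O(\delta^{-12}).$$

Squaring the two updates and summing also gives

$$\sum_t\Big(-v_te_t+\tfrac\eta2e_t^2\Big)\ge0,\qquad\sum_t\Big(\gamma_tb_t+\tfrac\eta2b_t^2\Big)\ge0.\tag{6}$$

**Step 2: Cost regret.** By (6),

$$C_T\le\sum_t\Big[\Delta_t(p_t)-v_te_t+\tfrac\eta2e_t^2\Big].$$

In a learning period, (5) bounds the conditional expectation of the bracket by $\langle\nu_t,B_t\rangle=\mathbb E_tb_t$.

In a recovery period, $(p_t-v_t)e_t\le0$, because either $p_t=v_t$, or $p_t=1<v_t$ and $e_t\ge0$. Lemma 1(b) and $\eta\le1/(2L)$ then bound the bracket by $b_t$.

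Hence $\mathbb E\,C_T\le\mathbb E\sum_tb_t\le O(\delta^{-12})$.

**Step 3: Payments in recovery periods.** Adding both inequalities of (6) to the total payment gives

$$\sum_tp_tx_t\le\sum_t\big[A_t(p_t)+\gamma_tb_t\big]+O(\delta^3T).\tag{7}$$

In a recovery period, Lemma 1(c) yields

$$A_t(p_t)+\gamma_tb_t\le p_t^*d_t+\ell\bar d\,(e_t)_++(p_t-v_t)e_t-\frac{\gamma_te_t^2}{4L}+O(\eta).$$

The third and fourth terms on the right are nonpositive. If $v_t>\bar v$, the second and third terms sum to at most $0$. If $\gamma_t>1/\delta$, the second and fourth sum to at most $L\ell^2\bar d^2\delta$. In either case the period contributes at most $p_t^*d_t+O(\delta)$ to (7).

**Step 4: Payments in learning periods.** Write $\rho^*=\rho^*(\mathcal F)$. Fix a box with lowest corner $(v,\gamma,d)$, and let $\Phi_c=\Phi_{c,d}(\,\cdot\,;(1+\gamma)v,\gamma)$. By (5) and Lemma 1(d), every period in this box satisfies

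$$A_t+\gamma_tB_t=\Phi_{c_t}+O(\delta)\quad\text{on }\mathcal G.$$

Any mixture of the functions $\Phi_c$ attains its minimum in $[0,v]$ and is $O(1/\delta)$-Lipschitz on $[0,\bar v]$. Restricting the minimum in (4) to $\mathcal G$ therefore loses only $O(\delta)$.

The minimax theorem for a bilinear function on two convex sets, one of them compact [16], applies to distributions on $\mathcal G$ and finitely supported distributions on $\mathcal F$. It gives a distribution $w^\circ$ on $\mathcal G$ such that

$$\langle w^\circ,\Phi_c\rangle\le\rho^*p^*(c,d)\,d+O(\delta)\qquad\text{for all }c\in\mathcal F.$$

Since $d\le d_t$, every period in the box satisfies $\langle w^\circ,A_t+\gamma_tB_t\rangle\le\rho^*p_t^*d_t+O(\delta)$. For the algorithm, we have

$$\mathbb E_t\big[A_t(p_t)+\gamma_tb_t\big]=\langle\nu_t,A_t+\gamma_tB_t\rangle=\langle w_t,A_t+\gamma_tB_t\rangle+O(\delta).$$

On any $T'$ loss vectors with entries in $[-M,M]$, exponential weights has regret at most $\eta^{-1}\ln|\mathcal G|+\eta M^2T'/2$ against every fixed distribution [9, Theorem 2.2]. Here this is $O(\delta^{-12}+\delta T')$, where $T'$ counts the periods in the box.

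The loss estimates are conditionally unbiased, and $w^\circ$ is nonrandom. The same bound therefore holds in expectation for the true losses. The box thus contributes to (7), in expectation, at most

$$\mathbb E\sum_{t\text{ in the box}}\big(\rho^*p_t^*d_t+O(\delta)\big)+O(\delta^{-12}).$$

Summing over the $O(\delta^{-7})$ boxes, adding Step 3, and using $\rho^*\ge1$ proves the payment bound.

**Step 5: Consequences.** Since $p_t^*d_t\ge\underline d^2/L$, a sufficiently small $\delta$ absorbs the term $O(\delta T)$ into $\varepsilon\sum_tp_t^*d_t$. This proves (i). For (ii), take $\delta=T^{-1/20}$ and combine with Proposition 2. ∎

## 6 Polynomial Cost Functions

We now evaluate the threshold for markets of degree $k$. Equation (1) is equivalent to

$$\int_{\rho/(k+1)}^1\frac{y\,dy}{\rho-y}=Q-1.\tag{8}$$

The left side decreases strictly from $\infty$ to $0$ on $(1,k+1)$, so $\rho_k$ is well defined.

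**Theorem 3.** Every class of degree-$k$ markets, with any number of suppliers, satisfies $\rho^*(\mathcal F)\le\rho_k$. For the single-supplier class (3), $\rho^*(\mathcal F)\to\rho_k$ as $\zeta\to0$.

**Remark 2 (The Gain from Randomization).** At $\rho=\alpha_k$, the logarithm in (1) equals $\ln Q$. Since $\ln Q<Q-1$, the left side of (1) is then less than $Q$, so $\rho_k<\alpha_k$ for every $k$. Equation (8) also gives

$$\frac{1-\rho_k^2/(k+1)^2}{2\rho_k}\le Q-1\le\frac1{2(\rho_k-1)}.$$

As $Q-1\sim(\ln k)/k$, it follows that $\rho_k\sim k/(2\ln k)\sim\alpha_k/2$.

### 6.1 A Price Lottery for the Upper Bound

Write $\rho=\rho_k$ and fix $\lambda,\gamma$. If $\lambda=0$, the price $0$ satisfies (4). Otherwise we change the unit of price so that $\lambda=\rho+\gamma$. This preserves the degree, and the argument below does not use $p^*\le1$. Define

$$u(p)=\lambda-(1+\gamma)p,\qquad\omega=\frac\gamma{1+\gamma},\qquad a=\frac\lambda{k+1+\gamma},$$

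$$Q_\gamma=\Big(1+\frac{k\rho}\lambda\Big)^{1/k},\qquad K=\frac\lambda{Q_\gamma}-\gamma.$$

Then $a<1$, $u(a)=ka$ and $u(1)=\rho-1>0$. Also $K>0$, because $Q_\gamma\le1+\rho/\lambda$ and $\gamma/\lambda=1-\rho/\lambda$.

Let $N$ be the measure with density $K$ on $[a,1]$ and an atom of mass $Kka/(k+1)$ at $a$. Our lottery has the distribution function

$$F(p)=\frac{u(p)^{-\omega}}Z\int_{[0,p]}u^{\omega-1}\,dN,\qquad0\le p\le1,$$

where $Z$ is chosen so that $F(1)=1$. Both factors are nonnegative and nondecreasing, so $F$ is indeed a distribution function. Differentiating $Fu^\omega$ gives

$$u\,dF-\gamma F\,dp=Z^{-1}\,dN.\tag{9}$$

For $\gamma=0$, the lottery has density $\rho/(Q(\rho-p))$ on $[\rho/(k+1),1]$ and an atom at the left endpoint. Equation (1) says precisely that $Z=1$ in this case. The next lemma, proved in Appendix C, is the reason that the cost constraint does not raise the factor.

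**Lemma 3.** $Z\le1$ for every $\gamma\ge0$.

**Lemma 4.** Let a supplier have cost $c$, supply $x$, and a nonconstant marginal cost $m(z)=\sum_{j\le k}a_jz^j$ with all $a_j\ge0$. For every $y\ge0$,

$$\mathbb E_{p\sim F}\big[(\lambda-p)x(p)-\gamma c(x(p))\big]\ge\lambda y-\rho\,y\,m(y)-\gamma c(y).\tag{10}$$

*Proof.* By Lemma 1(b), the bracket equals $u(p)x(p)+\gamma\int_0^px$. By (9) and Lemma 3, its expectation is

$$\int xu\,dF+\gamma\int_0^1x\,(1-F)\ \ge\ \int x\,dN+\gamma\int_0^1x.$$

Put $s=m(y)$. The right side of (10) is $\gamma(y-c(y))+\rho y(1-s)$. Moreover $\int_0^1x=\max_z\{z-c(z)\}$. This settles the cases $y=0$ and $s\ge1$.

In the remaining case $c(y)=ys-\int_0^sx$, so it suffices to show that

$$\int x\,dN+\gamma\int_s^1x\ge\lambda y(1-s).\tag{11}$$

The weighted AM–GM inequality gives $(z/y)^j\le1-\frac jk+\frac jk(z/y)^k$. Hence $m(z)\le\beta+\sigma(z/y)^k$ for some $\beta\ge0$ and $\sigma>0$ with $\beta+\sigma=s$. It follows that

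$$x(p)\ge\tilde x(p):=y\big((p-\beta)_+/\sigma\big)^{1/k}.$$

Because $\beta\ge0$, we have $\int_0^a\tilde x=\frac k{k+1}(a-\beta)_+\,\tilde x(a)\le\frac{ka}{k+1}\tilde x(a)$. The atom of $N$ therefore ensures that $\int\tilde x\,dN\ge K\int_0^1\tilde x$.

Let $r=(1-\beta)/\sigma$. Integrating $\tilde x$ and using $K+\gamma=\lambda/Q_\gamma$, we find that the left side of (11) is at least

$$y\sigma\,\frac k{k+1}\Big(\frac{\lambda\,r^{1+1/k}}{Q_\gamma}-\gamma\Big)\ \ge\ y\sigma\Big(\lambda r-\frac{\lambda Q_\gamma^k+k\gamma}{k+1}\Big)=\lambda y\sigma(r-1).$$

The inequality here is AM–GM in the form $\frac k{k+1}\,r^{1+1/k}/Q_\gamma+\frac1{k+1}Q_\gamma^k\ge r$. Since $\sigma(r-1)=1-s$, this proves (11). ∎

*Proof of the upper bound in Theorem 3.* Apply (10) to each supplier with $y=x_i(p^*)$, so that $y\,m(y)=p^*y$. Summing over suppliers gives $\mathbb E_{p\sim F}\,\Phi_{c,d}(p;\lambda,\gamma)\le\rho\,p^*d$. The lottery does not depend on $c$, so averaging over $\mathcal D$ gives (4). ∎

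### 6.2 A Cost Distribution for the Lower Bound

We mix the markets (3) so that the operator is indifferent among all prices in the support of the lottery.

*Proof of the lower bound in Theorem 3.* Let $\rho=\rho_k$ and $a=\rho/(k+1)$. On $[0,\rho)$, define

$$H(p)=\frac{Q(\rho-1)}{\rho-p},\qquad R(p)=H(a)\Big(\frac pa\Big)^{1/k}.$$

The function $(\rho-p)p^{1/k}$ is maximized at $a$, so $R\le H$, with tangency at $a$. Let $X$ equal $R$ on $[0,a]$ and $H$ on $[a,\rho)$.

We first express $X$ as a mixture of the curves $x_\beta$. By the tangency,

$$X(p)=R(p)+\int_a^\rho(p-s)_+\,(H-R)''(s)\,ds.$$

Here $(H-R)''\ge0$, since $H$ is convex and $R$ is concave. For $k\ge2$, the beta integral shows that $(p-s)_+$ is a positive constant times

$$\int_s^\rho(p-\beta)_+^{1/k}(\beta-s)^{-1/k}\,d\beta.$$

Thus, for every $k\ge1$, there is a nonnegative measure $W$ on $[0,\rho)$ with $X(p)=\int(p-\beta)_+^{1/k}\,dW(\beta)$.

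Define $d\mathcal D(\beta)=Q^{-1}(1-\beta)^{1/k}\,dW(\beta)$ on $[0,1)$. Its total mass is $X(1)/Q=1$. The mean curve $\mathbb E_{\mathcal D}\,x_\beta$ equals $X$ on $[0,1]$ and is at most $X$ on $(1,\rho)$.

Take $d=1$, $\gamma=0$ and $\lambda=\rho$. The mean supply is at most $H$ on $[0,\rho)$. Hence, for every $p\ge0$,

$$\mathbb E_{\mathcal D}\,\Phi(p)=\rho-(\rho-p)\,\mathbb E_{\mathcal D}\,x(p)\ge\rho-Q(\rho-1).$$

On the other hand, $p_\beta^*-\zeta=1-Q^{-1}\int_0^1x_\beta$. Averaging and applying (1) gives

$$\mathbb E_{\mathcal D}\,p_\beta^*-\zeta=1-(\rho-1)\left(\frac1{k+1}+\ln\frac{k\rho}{(k+1)(\rho-1)}\right)=\frac{\rho-Q(\rho-1)}\rho.$$

Therefore $\min_p\mathbb E_{\mathcal D}\Phi(p)\ge\rho\,(\mathbb E_{\mathcal D}\,p_\beta^*-\zeta)$. Since $p_\beta^*\ge1/(k+1)$, we conclude that $\rho^*(\mathcal F)\ge\rho_k\big(1-(k+1)\zeta\big)$. ∎

## 7 Discussion of Model Extensions and Future Work

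The factors above are exact, but the additive terms in Theorem 2 are not optimized. We do not know the best dependence on $\varepsilon$, or the optimal regret at the threshold itself, where our bound is $O(T^{19/20})$. The cost and payment guarantees of Algorithm 2 hold in expectation, whereas those of Algorithm 1 hold on every sequence.

Algorithm 2 may post prices up to $1+\ell\bar d$, above the largest equilibrium price. Algorithm 1 and all our lower bounds remain valid under a price cap of $1$. We have not determined whether such a cap changes $\rho_k$.

Finally, the operator may have imperfect contexts that only narrow down the current market. It would be useful to know how quickly the factor falls to $1$ as such contexts become more accurate.

## 8 Conclusion

With a finite store, an operator who has no information about how costs change can still meet demand and keep its cost regret bounded. The remaining loss is the factor $\rho^*(\mathcal F)$ in payments, which one algorithm attains for every class. For quadratic costs, the worst-case overpayment is one third with deterministic prices and about $17.8\%$ with randomized prices, and neither figure can be improved.

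## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) The function $x_i$ is zero up to $c_i'(0)\ge0$ and is the inverse of $c_i'$ thereafter. Strong convexity makes it nondecreasing and $(1/\mu)$-Lipschitz.

(b) By the envelope theorem, supplier $i$ earns profit $\int_0^px_i$. This gives both identities. Between $p^*$ and $p$, the function $e$ has constant sign and satisfies $|e(q)|\ge|e(p)|-L|p-q|$. Hence $\int_{p^*}^pe\ge e(p)^2/(2L)$.

(c) We may assume $p\ge p^*$. Some supplier has $x_i(p^*)>0$, and for that supplier

$$p-p^*=c_i'(x_i(p))-c_i'(x_i(p^*))\le\ell\,\big(x_i(p)-x_i(p^*)\big)\le\ell\,e(p).$$

(d) The minimum cost of producing $d$ has derivative $p^*(c,d)\in[0,1]$. ∎

*Proof of Lemma 2.* Inequality (2) is trivial for $p\le p^*$. Let $p=(1+z)p^*\le1$ with $z>0$.

A supplier active at $p^*$ has $x_i(p^*)\le p^*/\mu$ and $x_i(p)\ge x_i(p^*)+zp^*/\ell$. With $\kappa=\ell/\mu$, this gives $x(p)\ge(1+z/\kappa)d$. Therefore

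$$\frac{(p-p^*)d}{p\,x(p)}\le\frac z{(1+z)(1+z/\kappa)}\le\frac\kappa{(1+\sqrt\kappa)^2}.$$

It follows that $\alpha(\mathcal F)\le1+\kappa/(1+2\sqrt\kappa)\le1+\sqrt\kappa/2$.

For degree $k$ we have $c_i'\big((1+z)^{1/k}y\big)\le(1+z)c_i'(y)$, and so $x(p)\ge(1+z)^{1/k}d$. The same ratio is then at most $z(1+z)^{-1-1/k}$. This is largest at $z=k$, where it equals $k/((k+1)Q)$. ∎

## Appendix B. Proof of Corollary 2

Theorem 1 and Proposition 2 give $\rho^*(\mathcal F)\le\alpha(\mathcal F)$. The upper bound then follows from Lemma 2.

For the lower bound, put $\theta=\sqrt{\mu/\ell}\le\frac12$ and $\tau=\theta\ell$. Let $m(y)=\mu y+(\ell-\mu)(y-1)_+$. The marginal cost is $m+\tau$ with probability $\theta$, and $m$ otherwise.

With $d=1$, both equilibrium prices are at most $1$, and $\mathbb E\,p^*=\mu+\theta\tau=2\mu$. The mean supply at price $p$ is at most $1+p/\ell-\theta\,\mathbf 1\{p\le\tau\}$.

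Take $\gamma=0$ and $\lambda=\ell/2$, so that $\mathbb E\,\Phi(p)=\lambda-(\lambda-p)\,\mathbb E\,x(p)$. For $p\ge\lambda$ this is at least $\lambda\ge\tau$. For $p<\lambda$ it is at least

$$\frac p2+\Big(\frac\tau2-\theta p\Big)\mathbf 1\{p\le\tau\}\ge\frac\tau2.$$

Hence $\rho^*(\mathcal F)\ge\tau/(4\mu)=\frac14\sqrt{\ell/\mu}$. ∎

## Appendix C. Proof of Lemma 3

For $\gamma=0$, we have $Z=\frac\rho Q\big(\frac1{k+1}+\ln\frac{ka}{\rho-1}\big)=1$ by (1). For $\gamma>0$, direct integration gives

$$Z=\frac K\gamma\left[\Big(1+\frac\gamma{k+1}\Big)\Big(\frac{ka}{\rho-1}\Big)^\omega-1\right].$$

Put $g=\gamma/\rho$ and $f=Q_\gamma-1=\big(1+\frac k{1+g}\big)^{1/k}-1$. Then $1+\gamma/K=(1+g)/(1-gf)$, and $gf<1$ because $K>0$. Taking logarithms, $Z\le1$ is equivalent to

$$\Psi(k+1)-\Psi(\rho)\le-\ln(1-gf),\qquad\text{where }\ \Psi(s)=\ln\Big(1+\frac\gamma s\Big)+\omega\ln\frac{s-1}{s+\gamma}.\tag{12}$$

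We show that $2g(Q-1)/(2+g)$ lies between the two sides of (12).

**The left side.** We have $\Psi'(s)=\gamma/\big(s(s-1)(s+\gamma)\big)$. The substitution $s=\rho/y$ gives

$$\Psi(k+1)-\Psi(\rho)=g\int_{\rho/(k+1)}^1\frac y{\rho-y}\cdot\frac{dy}{1+gy}.$$

By (8), the function $\frac{y\,\mathbf 1\{y\ge\rho/(k+1)\}}{(Q-1)(\rho-y)}$ is a probability density on $[0,1]$. Its ratio to the density $2y$ is nondecreasing, so it stochastically dominates that density. Since $1/(1+gy)$ is decreasing in $y$,

$$\Psi(k+1)-\Psi(\rho)\le g(Q-1)\int_0^1\frac{2y\,dy}{1+gy}=2(Q-1)\,\frac{g-\ln(1+g)}g\le\frac{2g(Q-1)}{2+g}.$$

The last step uses $\ln(1+g)\ge2g/(2+g)$.

**The right side.** Regard $f$ as a function of $g\ge0$, and write $1+f=e^{2\xi}$. Differentiation gives

$$\frac d{dg}\,\frac1f=\frac{(1+f)^{1-k}}{(1+g)^2f^2}=\Big(\frac{\sinh k\xi}{k\sinh\xi}\Big)^2.$$

The last expression is nondecreasing in $\xi>0$, and $\xi$ decreases with $g$. The derivative is therefore at most its value at $g=0$, which is $Q/\big((k+1)(Q-1)^2\big)$.

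Jensen's inequality for the convex function $j\mapsto\ln(1+1/j)$ gives

$$\ln Q=\frac1k\sum_{j=1}^k\ln\Big(1+\frac1j\Big)\ge\ln\Big(1+\frac2{k+1}\Big).$$

Thus $(k+1)(Q-1)\ge2$, and the derivative of $1/f$ is at most $Q/(2(Q-1))$. Integrating from $g=0$, where $f=Q-1$, we obtain

$$f\ge\frac{2(Q-1)}{2+gQ}.$$

Finally, $-\ln(1-z)\ge2z/(2-z)$ on $[0,1)$, and the latter function is increasing. Hence

$$-\ln(1-gf)\ge\frac{2gf}{2-gf}\ge\frac{2g(Q-1)}{2+g}.$$

This proves (12). ∎
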